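# Tight Worst-Case Rates for ATC-DIGing with Uncoordinated Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the best worst-case rate that ATC-DIGing can attain with constant nonnegative step-sizes. The network is fixed and doubly stochastic, with contraction factor $\delta$. The local objectives are convex, with largest smoothness constant $L$, average smoothness constant $\bar L$ and average strong convexity constant $\bar\mu$. If the step-sizes may differ by a factor $K\in[1,\infty]$ and $\bar L/\bar\mu\ge10^4$, the asymptotic number of iterations per digit of accuracy has order
$$\frac{\bar L}{\bar\mu}\left(\frac1{(1-\delta)^2}+\frac{\ln(L/\bar L)}{\ln(1/\delta)}+\frac{\delta^2}{(1-\delta)^2}\,\frac{L}{K\bar L}\right).$$
Thus, for fixed $\delta$, uncoordinated step-sizes reduce the dependence on $L/\bar L$ from linear to logarithmic, and no further. The step-sizes come from a short distributed procedure. The lower bound holds on quadratic problems over symmetric networks, even when the step-sizes are tuned with full knowledge of the problem.

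## I. Introduction

In estimation and learning over networks, agents often hold data sets of very different sizes and scales. A few of them may then have much steeper objectives than the rest. A centralized gradient method sees only the average objective, but a distributed method can be slowed down by a single steep agent.

We consider the problem
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf^i(x),\tag{1}$$
in which $f^i$ is known only to agent $i$ and information travels along the edges of a graph.

Distributed subgradient methods [2] need diminishing step-sizes to solve (1) exactly. Gradient tracking [3]–[6] allows constant step-sizes and geometric rates. Its Adapt-Then-Combine form, called Aug-DGM or ATC-DIGing, was proposed in [3] with a separate step-size for each agent. Nedić, Olshevsky, Shi and Uribe [1] proved that it converges geometrically for small step-sizes whose ratio $\kappa_D=\alpha_{\max}/\alpha_{\min}$ is at most $1+O((1-\delta)\bar\mu/L)$. Their estimate worsens as $\kappa_D$ grows. For $\kappa_D=1$ they report
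$$O\left(\max\left\{\frac{1+\delta^2\sqrt n\,(L/\bar\mu)^{3/2}}{(1-\delta)^2},\ \frac L{\bar\mu}\right\}\right)\tag{2}$$
iterations per digit. They also note that the centralized step-size $1/(2\bar L)$ is admissible on sufficiently well connected networks, and they leave tightness open.

Later work removed the restriction on $\kappa_D$ for related methods, keeping one upper bound for all step-sizes [7]. The closest result to ours is due to Tian, Chai and Xu [8]. They find the exact worst-case rate of ATC-DIGing when all agents share one step-size, one smoothness constant and one strong convexity constant. Wang et al. [9] certify a common step-size for a tracking method on scalar quadratics with unequal curvatures. Other algorithms treat unequal smoothness differently. NIDS [10] admits local step-sizes, with a network term that grows with their ratio. Mudag [11] depends on $L$ only logarithmically, by running many consensus rounds in each iteration.

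In this paper we find the worst-case order of the rate of ATC-DIGing in the setting of [1], for every bound $K$ on $\kappa_D$ and for $\bar L/\bar\mu\ge10^4$. We know of no earlier rate bound for this algorithm that improves as the step-sizes spread out, and no earlier lower bound that covers nonidentical step-sizes. The upper bound rests on finding half of the agents that are shielded from the steep objectives and can take large steps. The lower bound shows that the delay in reaching such agents limits their step-sizes.

Section II states the results. Section III proves them from five lemmas, whose proofs are in the appendices. Sections IV and V discuss consequences and open questions.

***Notation.*** As in [1], the local variables $x^i$ are the rows of $\mathbf x\in\mathbb R^{n\times d}$, and the gradients $\nabla f^i(x^i)$ are the rows of $\nabla\mathbf f(\mathbf x)$. A prime denotes transposition, and $J=\frac1n\mathbf 1\mathbf 1'$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Minima, absolute values and inequalities between arrays are entrywise.

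## II. Definitions, Algorithm and Main Results

Fix numbers $\delta\in(0,1)$ and $L\ge\bar L\ge\bar\mu>0$. An *instance* consists of a weight matrix $W$ on an undirected graph and objectives $f^1,\dots,f^n$, with $n$ and $d$ arbitrary, that satisfy the following assumptions.

**Assumption 1.** $W$ is nonnegative and doubly stochastic, and $\|W-J\|\le\delta$.

**Assumption 2 (Smoothness).** Each $\nabla f^i$ is $L^i$-Lipschitz, where $0<L^i\le L$ and $\frac1n\sum_iL^i\le\bar L$.

**Assumption 3 (Strong convexity).** Each $f^i$ is $\mu^i$-strongly convex, where $\mu^i\ge0$ and $\frac1n\sum_i\mu^i\ge\bar\mu$.

Let $x^*$ be the solution of (1) and $\mathbf x^*=\mathbf 1(x^*)'$. We use the abbreviations
$$\gamma=1-\delta,\qquad R=\frac L{\bar L},\qquad\kappa=\frac{\bar L}{\bar\mu},\qquad\ell=\frac{\ln R}{\ln(1/\delta)},$$
$$m=\max\{1,\lceil\ell/2\rceil\},\qquad M=m+\gamma^{-2}.$$

Let $D=\operatorname{diag}(\alpha_1,\dots,\alpha_n)\ge0$ and $\bar\alpha=\frac1n\sum_i\alpha_i$. ATC-DIGing starts from any $\mathbf x_0$, sets $\mathbf y_0=\nabla\mathbf f(\mathbf x_0)$, and iterates
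$$\begin{aligned}\mathbf x_{k+1}&=W(\mathbf x_k-D\mathbf y_k),\\ \mathbf y_{k+1}&=W\big(\mathbf y_k+\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k)\big).\end{aligned}\tag{3}$$

The *time constant* $T(D)$ is the infimum of $1/(1-\lambda)$ over all $\lambda\in(0,1)$ such that $\|\mathbf x_k-\mathbf x^*\|_F=O(\lambda^k)$ for every $\mathbf x_0$. It is infinite if there is no such $\lambda$. We study
$$T^*(K)=\sup_{\text{instances}}\ \inf_{D:\ \alpha_{\max}\le K\alpha_{\min}}T(D),$$
where $K=\infty$ allows every diagonal $D\ge0$.

The agents that may take large steps are selected as follows.

**Filling procedure.** Agent $i$ receives $L^i$ units of mass and can store $4\bar L$ units. For $m$ rounds, each agent stores what it can and passes the rest to its neighbors. Formally, $\rho_0=(L^1,\dots,L^n)'$ and, for $0\le t<m$,
$$\sigma_t=\min\Big\{\rho_t,\ 4\bar L\mathbf 1-\sum_{j<t}\sigma_j\Big\},\qquad\rho_{t+1}=W'(\rho_t-\sigma_t).\tag{4}$$
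Agent $i$ *overflows* if $\rho_t^i>\sigma_t^i$ for some $t<m$. Run the procedure a second time with $W$ in place of $W'$. Let $S$ be the set of agents that overflow in neither run.

Mass is conserved and totals at most $n\bar L$. An overflowing agent stores $4\bar L$, so at most $n/4$ agents overflow in each run. Hence
$$|S|\ge n/2.\tag{5}$$

Recursion (4) is the filling scheme of ergodic theory [12], [13], also known as the divisible sandpile [14]. The idea of using such a decomposition to get dimension-free estimates outside a small set comes from Ouyang, Spector and Stockdale [15].

**Theorem 1 (Step-size rule).** *Let Assumptions 1–3 hold. Suppose that $\bar\alpha>0$ and*
$$0\le\alpha_i\le\alpha_*:=\frac1{300\bar LM}\ \text{ for all } i,\qquad\alpha_i\le\alpha_\circ:=\frac{\gamma^2}{300L\delta^2}\ \text{ for }i\notin S.$$
*Then $\|\mathbf x_k-\mathbf x^*\|_F=O(\lambda^k)$ with $\lambda=\sqrt{1-\bar\alpha\bar\mu}$.*

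Each agent may choose its step-size freely below its own cap. The next theorem shows that this rule attains the best worst-case order.

**Theorem 2 (Tight worst-case rate).** *Let $\delta\in(0,1)$, $R\ge1$, $\kappa\ge10^4$ and $K\in[1,\infty]$, and put*
$$\Phi=\frac1{(1-\delta)^2}+\frac{\ln R}{\ln(1/\delta)}+\frac{\delta^2R}{(1-\delta)^2K}.$$
*Then*
$$10^{-6}\,\kappa\,\Phi\ \le\ T^*(K)\ \le\ 2400\,\kappa\,\Phi .$$
*The upper bound holds for every $\kappa\ge1$. The lower bound holds on an instance with quadratic objectives, $d=2$ and symmetric $W$. If $\delta\le1/2$, this $W$ can also be taken positive semidefinite.*

We have not optimized the constants.

## III. A Small Gain Argument and Matching Lower Bounds

### A. The Small Gain Cycle

Following [1], we view (3) as inexact gradient descent in feedback with the network. We weight agent $i$ by its own constant $L^i$ and estimate the gain of the network one frequency at a time. Let $\Lambda=\operatorname{diag}(L^1,\dots,L^n)$. For $|z|>\delta$ define
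$$\check G(z)=\sum_{k\ge1}z^{-k}(W^k-J),$$
$$b(z)=\max\big\{\|\Lambda^{1/2}\check G(z)D^{1/2}\|,\ \|D^{1/2}\check G(z)\Lambda^{1/2}\|\big\}.$$
Assumption 1 gives $\|\check G(z)\|\le\delta/(|z|-\delta)$.

**Lemma 3 (Small gain criterion).** *Let $0<\bar\alpha\le1/(2\bar L)$ and $\lambda=\sqrt{1-\bar\alpha\bar\mu}>\delta$. Suppose that*
$$2\sqrt{\bar\alpha\bar L}\;b(z)+|z-1|\,b(z)^2\le\tfrac12\quad\text{whenever }|z|=\lambda.\tag{6}$$
*Then $\|\mathbf x_k-\mathbf x^*\|_F=O(\lambda^k)$.*

The direct estimate of $b(z)$ contains $\sqrt L$. On the set $S$, it can be replaced by $\sqrt{\bar L}$ at the cost of a delay term. Let $I_S$ be the coordinate projection onto $S$.

**Lemma 4 (Shielding).** *Let $\delta<|z|=\lambda<1$ and $\eta=\min\{m,\,2/|z-1|\}$. Then $\|\Lambda^{1/2}\check G(z)I_S\|$ and $\|I_S\check G(z)\Lambda^{1/2}\|$ are both at most*
$$\lambda^{-m}\sqrt{\bar L}\left(\frac7{\lambda-\delta}+\eta\right).$$

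### B. Networks Built from Markov Chains

Call a stochastic matrix $P$ on $\{0,\dots,N\}$, with $N\ge1$, *admissible* if:

- it is reversible with respect to a positive rational distribution $\pi$ with $\pi_0\ge1/(2R)$;
- its eigenvalues are $1$ and $w_1\ge\dots\ge w_N$, with $|w_j|\le\delta$.

Such a matrix defines an instance. Split the agents into groups $V_0,\dots,V_N$ of sizes $n\pi_r$, and set $W_{ij}=P_{rr'}/|V_{r'}|$ for $i\in V_r$ and $j\in V_{r'}$. Then $W$ is symmetric and stochastic, and its nonzero eigenvalues are those of $P$. On $\mathbb R^2$, set
$$f^i(x)=\frac1{2\pi_0}\Big(\frac{\bar L}2x_1^2+\bar\mu x_2^2\Big)\ \text{ for }i\in V_0,\qquad f^i=0\ \text{ otherwise.}$$
For $\kappa\ge2$, Assumptions 2 and 3 hold with $(L^i,\mu^i)=(\bar L/(2\pi_0),\bar\mu/\pi_0)$ on $V_0$ and $(\bar L/2,0)$ elsewhere. The first coordinate will limit the step-sizes, and the second will then converge slowly.

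Let $\beta_r=\frac1n\sum_{i\in V_r}\alpha_i$, so that $\sum_r\beta_r=\bar\alpha$. Write $z=1+s$ and $G_P(z)=(zI-P)^{-1}P$. Define
$$Q(s)=\prod_{j=1}^N\Big(1+\frac s{1-w_j}\Big),\qquad\tau=\sum_{j=1}^N\frac1{1-w_j},\qquad\Psi_r(s)=\frac{sQ(s)[G_P(z)]_{r0}}{\pi_0}.$$
Each $\Psi_r$ is a polynomial of degree at most $N$. Since $G_P$ has residue $\mathbf 1\pi'$ at $z=1$, we have $\Psi_r(0)=1$. For $h>0$ put
$$\chi_h(s)=sQ(s)^2+h\sum_r\beta_r\Psi_r(s)^2=\sum_{j=0}^{2N+1}c_js^j.\tag{7}$$

**Lemma 5 (Stability tests).** *Let $P$ be admissible and $T(D)<\infty$. Then $\bar\alpha>0$, and for $h\in\{\bar L/2,\bar\mu\}$ every zero of $\chi_h$ satisfies*
$$|1+s|\le1-\frac1{\max\{T(D),1/\gamma\}}.$$
*Moreover,*
$$h\sum_r\beta_r\Psi_r(-2)^2<2Q(-2)^2,\tag{8a}$$
$$(N+\tfrac12)c_0\le c_1,\tag{8b}$$
$$c_0c_3\le c_1c_2.\tag{8c}$$

We use only chains that have at most three states or are tridiagonal. Put $B_P=1/\gamma$ if $N\le2$, and $B_P=\max\{1/\gamma,\tau+1\}$ otherwise.

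**Lemma 6 (Small mean step-size $\Rightarrow$ slow rate).** *Let $P$ be admissible and of one of these two kinds, and let $\kappa\ge10^4$. If $\bar\alpha\bar L\le600/B$ for some $B\ge B_P$, then $T(D)\ge\kappa B/9600$.*

**Lemma 7 (Four hard networks).** *In each case below there are an admissible $P$ of one of these two kinds and a number $B\ge B_P$ with the following property. Every $D$ allowed in the definition of $T^*(K)$ with $T(D)<\infty$ satisfies $\bar\alpha\bar L\le600/B$.*

*(i) $B=\gamma^{-2}$.*

*(ii) $B=\delta^2R/(\gamma^2K)$, provided that this number is at least $2\gamma^{-2}$.*

*(iii) $B\ge\ell/32$, provided that $\ell\ge64\gamma^{-2}$.*

*(iv) $B\ge\ell/6$, provided that $\delta\le1/2$ and $\ell\ge39$.*

*If $\delta\le1/2$, the chains in (i), (ii) and (iv) have no negative eigenvalues.*

### C. Proof of Main Results

*Proof of Theorem 1.* Let $c=1/300$. We have $1-\lambda\le1-\lambda^2\le\bar\alpha\bar L\le c/M$. Therefore $\lambda^{2m}\ge1-c$ and $\lambda-\delta\ge(1-c)\gamma$.

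Split $D^{1/2}$ into its parts on and off $S$. Apply Lemma 4 to the first part and the bound $\|\check G(z)\|\le\delta/(\lambda-\delta)$ to the second. For $|z|=\lambda$ this gives
$$b(z)\le1.01\sqrt c\left(\frac{7/\gamma+\eta}{\sqrt M}+1\right).$$
Since $7/\gamma+\eta\le7M$, the first term in (6) is at most $2.02\cdot8c<17c$. For the second term, $|z-1|\le2$, $|z-1|\eta^2\le2m$ and the Cauchy–Schwarz inequality give
$$\sqrt{|z-1|}\,(7/\gamma+\eta)\le7\sqrt2/\gamma+\sqrt{2m}\le10\sqrt M.$$
So that term is at most $1.01^2(10+\sqrt2)^2c<133c$. The sum is below $150c=1/2$, and Lemma 3 applies. ∎

*Proof of Theorem 2.* Use the step-size $\alpha=\min\{\alpha_*,K\alpha_\circ\}$ on $S$, and $\min\{\alpha,\alpha_\circ\}$ elsewhere. Their ratio is at most $K$, and $\bar\alpha\ge\alpha/2$ by (5). Theorem 1 gives
$$T(D)\le\frac2{\bar\alpha\bar\mu}\le1200\,\kappa\max\Big\{M,\frac{\delta^2R}{\gamma^2K}\Big\}\le2400\,\kappa\Phi.$$

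For the lower bound, take the largest $B$ supplied by cases (i)–(iii) of Lemma 7, using (iv) in place of (iii) when $\delta\le1/2$. The first term of $\Phi$ is at most $B$. Whether or not the other cases apply, the second term is at most $64B$ and the third is at most $2B$. Hence $B\ge\Phi/67$. Lemma 6 now gives $T(D)\ge\kappa\Phi/(67\cdot9600)\ge10^{-6}\kappa\Phi$ for every allowed $D$. ∎

## IV. Discussion

We have $\gamma^{-2}\le2(1+\delta^2/\gamma^2)$ and $\ell\le2+\delta^2R/\gamma$. So for bounded $K$ and $\kappa\ge10^4$, Theorem 2 gives the order
$$\frac{\bar L}{\bar\mu}+\frac{\delta^2}{(1-\delta)^2}\,\frac L{\bar\mu}.\tag{9}$$
The hypothesis of [1] forces $\kappa_D<2$, so no analysis under that hypothesis can give a bound of smaller order that is uniform in $n$. In (2), the factor $\sqrt{nL/\bar\mu}$ can be removed, while the factor $\delta^2/(1-\delta)^2$ cannot. For $L=\bar L$, the order (9) agrees with the exact formula of [8].

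Beyond that regime, spreading the step-sizes helps. The only term of $\Phi$ that is linear in $R$ is divided by $K$. For example, take $\delta=1/2$, large $R$ and $\kappa\ge10^4$, on the network of Lemma 7(ii). Every common step-size has time constant $\Omega(\kappa R)$, while Theorem 1 gives $O(\kappa\ln R)$ on the same instance.

Theorem 2 also says how well connected the network must be to guarantee the order $\kappa$ of centralized gradient descent. In all cases $\delta$ must stay away from $1$. With a common step-size, the additional condition is $\delta=O(R^{-1/2})$. With unrestricted step-sizes, it is $\delta\le R^{-\epsilon}$ for some fixed $\epsilon>0$. These conditions are necessary and sufficient.

Like the rule in [1], Theorem 1 requires bounds on $L$, $\bar L$ and $\delta$. It does not require $n$ or $\bar\mu$, and it costs $2m$ preliminary rounds of scalar messages. The lower bound concerns iteration (3) only, and accelerated methods such as [11] have a better dependence on $\kappa$. The hard instances use large dense graphs and the freedom in Assumption 3 to have $\mu^i=0$.

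## V. Conclusions and Future Work

For $\bar L/\bar\mu\ge10^4$, we have found the worst-case order of the time constant of ATC-DIGing on fixed networks, for each bound on the ratio of its constant step-sizes. Well-chosen uncoordinated step-sizes replace the largest smoothness constant by the average one, at an unavoidable logarithmic cost. We have not determined the dependence on $\delta$ for positive semidefinite weights as $\delta\to1$. Time-varying graphs are also open, since $S$ is computed from one fixed matrix.

## Appendix I. Proof of Lemma 3

Let $\mathbf q_k=\mathbf x_k-\mathbf x^*$ and $\mathbf g_k=\nabla\mathbf f(\mathbf x_k)-\nabla\mathbf f(\mathbf x^*)$. For a sequence $\mathbf a$, write
$$\hat{\mathbf a}=\sum_{k\ge0}\mathbf a_kz^{-k},\qquad\|\mathbf a\|_{\lambda,t}^2=\frac1n\sum_{k=0}^t\lambda^{-2k}\|\mathbf a_k\|_F^2,$$
where $\hat{\mathbf a}$ is a formal power series.

### A. From Gradients to Errors

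Put $G(z)=\sum_{k\ge1}z^{-k}W^k=J/(z-1)+\check G(z)$ and $\mathbf u=\mathbf y_0-W\mathbf g_0$. Transforming (3) gives
$$\hat{\mathbf q}=(I+G)\mathbf q_0-GD\hat{\mathbf y},\qquad\hat{\mathbf y}=(I+G)\mathbf u+(z-1)G\hat{\mathbf g}.$$
So $\mathbf q_k$ is the $k$-th coefficient of $-(z-1)GDG\hat{\mathbf g}$ plus the term
$$W^k\mathbf q_0-\sum_{j<k}W^{k-j}DW^j\mathbf u.$$
We have $J\mathbf u=J\nabla\mathbf f(\mathbf x^*)=0$, so $W^j\mathbf u=O(\delta^j)$. The displayed term therefore equals $\mathbf 1\xi_0'+O((k+1)\delta^k)$, where $\mathbf 1\xi_0'=J\mathbf q_0-\sum_{j\ge0}JDW^j\mathbf u$.

Since $JDJ=\bar\alpha J$,
$$(z-1)GDG=\frac{\bar\alpha J}{z-1}+E(z),\qquad E=JD\check G+\check GDJ+(z-1)\check GD\check G.$$
Define
$$\bar g_k=\frac1n\sum_ig_k^i,\qquad\xi_{k+1}=\xi_k-\bar\alpha\bar g_k,\qquad\mathbf e_k=\mathbf q_k-\mathbf 1\xi_k'.$$
Up to $O((k+1)\delta^k)$, the error $\mathbf e_k$ is the $k$-th coefficient of $-E\hat{\mathbf g}$.

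The function $E$ is a power series in $z^{-1}$ that converges for $|z|>\delta$. Because $\|\Lambda^{1/2}JD^{1/2}\|\le\sqrt{\bar\alpha\bar L}$, condition (6) gives $\|\Lambda^{1/2}E(z)\Lambda^{1/2}\|\le1/2$ on $|z|=\lambda$. Apply Parseval's identity on this circle to $\mathbf g$ truncated at time $t$. We obtain
$$\|\Lambda^{1/2}\mathbf e\|_{\lambda,t}\le\tfrac12\|\Lambda^{-1/2}\mathbf g\|_{\lambda,t}+\omega,\tag{10}$$
where $\omega$ does not depend on $t$.

### B. From Errors to Gradients

This step adapts the inexact gradient argument of [1], [16]. Let
$$\phi^i(v)=f^i(x^*+v)-f^i(x^*)-\langle\nabla f^i(x^*),v\rangle.$$
This function is convex and $L^i$-smooth, has minimum $\phi^i(0)=0$, and satisfies $\nabla\phi^i(q_k^i)=g_k^i$. Hence
$$\langle g_k^i,q_k^i\rangle\ge\phi^i(q_k^i)+\frac{\|g_k^i\|^2}{2L^i},\qquad\phi^i(\xi_k)\le\phi^i(q_k^i)-\langle g_k^i,e_k^i\rangle+\frac{L^i}2\|e_k^i\|^2.$$
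Combining these and averaging over $i$ gives
$$2\langle\bar g_k,\xi_k\rangle\ge\bar\mu\|\xi_k\|^2+\tfrac1n\|\Lambda^{-1/2}\mathbf g_k\|_F^2-\tfrac1n\|\Lambda^{1/2}\mathbf e_k\|_F^2.$$
By Cauchy–Schwarz, $\|\bar g_k\|^2\le\frac{\bar L}n\|\Lambda^{-1/2}\mathbf g_k\|_F^2$. Since $\bar\alpha\bar L\le1/2$, it follows that
$$\|\xi_{k+1}\|^2\le\lambda^2\|\xi_k\|^2-\frac{\bar\alpha}{2n}\|\Lambda^{-1/2}\mathbf g_k\|_F^2+\frac{\bar\alpha}n\|\Lambda^{1/2}\mathbf e_k\|_F^2.$$
Multiply by $\lambda^{-2k}$ and sum over $k\le t$:
$$\lambda^{-2t}\|\xi_{t+1}\|^2+\frac{\bar\alpha}2\|\Lambda^{-1/2}\mathbf g\|_{\lambda,t}^2\le\|\xi_0\|^2+\bar\alpha\|\Lambda^{1/2}\mathbf e\|_{\lambda,t}^2.\tag{11}$$

The gains in (10) and (11) are $1/2$ and $\sqrt2$, and their product is less than one. So both weighted norms are bounded uniformly in $t$. Thus $\mathbf e_k=O(\lambda^k)$, and (11) gives $\xi_k=O(\lambda^k)$. ∎

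## Appendix II. Proof of Lemma 4

Let $y\in\mathbb C^n$ be supported on $S$, with mean $\bar y$, and put $v=(I-W/z)^{-1}y$. Then
$$v=\frac z{z-1}\bar y\mathbf 1+\check v,\qquad\check v=(I-J+\check G(z))y,\qquad\|\check v\|\le\frac{\|y\|}{\lambda-\delta}.$$

With the quantities in (4), set $\Theta_t=\operatorname{diag}(\sigma_t^i/\rho_t^i)$, reading $0/0$ as $1$, and $C_t=(I-\Theta_t)W$. The matrix $I-\Theta_t$ vanishes on $S$, and $v=z^{-1}Wv$ outside $S$. Therefore $v=\Theta_tv+z^{-1}C_tv$ for each $t<m$. Iterating gives
$$v=\sum_{t=0}^mz^{-t}\Pi_tv,\qquad\Pi_t=C_0\cdots C_{t-1}\Theta_t\ \ (t<m),\qquad\Pi_m=C_0\cdots C_{m-1}.$$
These matrices are nonnegative and satisfy
$$\sum_{t=0}^m\Pi_t\mathbf 1=\mathbf 1,\qquad\rho_0'\Pi_t=\sigma_t'\ \ (t<m),\qquad\Pi_m\le W^m.$$
The middle identity follows from $\rho_t'C_t=\rho_{t+1}'$.

Substituting the decomposition of $v$ yields
$$\check v=\sum_{t=0}^mz^{-t}\Pi_t\check v+\bar y\sum_{t=0}^m\frac{z(z^{-t}-1)}{z-1}\Pi_t\mathbf 1.$$
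The fraction equals $-\sum_{j=0}^{t-1}z^{-j}$, so its modulus is at most $\lambda^{-m}\eta$. With $\Pi=\sum_{t<m}\Pi_t$, we get
$$|\check v|\le\lambda^{-m}\big(\Pi|\check v|+W^m|\check v|+\eta|\bar y|\mathbf 1\big).$$

We bound the three terms in turn. The rows of $\Pi$ sum to at most one, and $\rho_0'\Pi\le4\bar L\mathbf 1'$. Jensen's inequality therefore gives $\|\Lambda^{1/2}\Pi|\check v|\|\le2\sqrt{\bar L}\|\check v\|$. By the choice of $m$,
$$\|\Lambda^{1/2}W^m\|\le\|\Lambda^{1/2}J\|+\sqrt L\,\delta^m\le2\sqrt{\bar L}.$$
Finally, $|\bar y|\,\|\Lambda^{1/2}\mathbf 1\|\le\sqrt{\bar L}\|y\|$. Hence
$$\|\Lambda^{1/2}\check v\|\le\lambda^{-m}\sqrt{\bar L}\Big(\frac4{\lambda-\delta}+\eta\Big)\|y\|.$$

Agents in $S$ do not overflow at $t=0$, so they have $L^i\le4\bar L$. Thus $\|\Lambda^{1/2}(I-J)y\|\le3\sqrt{\bar L}\|y\|$. Since $\check Gy=\check v-(I-J)y$, the first bound follows. The second follows by transposition, using the second run of the filling procedure. ∎

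## Appendix III. Proof of Lemma 5

If $D=0$, a nonzero consensual point never moves. So $\bar\alpha>0$.

Consider initial points that are constant on groups, and the coordinate in which $f$ has curvature $h$. The iterates remain constant on groups and obey
$$x^+=P(x-\tilde Dy),\qquad y^+=P(y+H(x^+-x)).$$
Here $\tilde D=\operatorname{diag}(\beta_r/\pi_r)$, $H=(h/\pi_0)e_0e_0'$, and $e_0$ is the unit vector of state $0$. The characteristic polynomial of this linear map is
$$\det\begin{pmatrix}zI-P&P\tilde D\\-(z-1)PH&zI-P\end{pmatrix}=\det(zI-P)^2\det\big(I+(z-1)G_P\tilde DG_PH\big).$$
The matrix $H$ has rank one, and reversibility gives $\pi_0[G_P]_{0r}=\pi_r[G_P]_{r0}$. So this polynomial is a nonzero multiple of $s\chi_h(s)$.

We must check that its roots are excited under the prescribed initialization. The variable $u=y-Hx$ starts at $0$ and obeys
$$u^+=Pu-(I-P)Hx^+.$$
Thus $\pi'u=0$ throughout. If $x=O(\lambda^k)$ with $\lambda>\delta$, then also $u=O(\lambda^k)$.

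Let $s_0$ be a zero of $\chi_h$ and $z_0=1+s_0$. We have $z_0\ne1$, because $\chi_h(0)=h\bar\alpha$. There is a nonzero complex functional $v_1'x+v_2'u$ that is multiplied by $z_0$ at each step.

- If $v_1\neq0$, some initial point makes the functional nonzero. Hence $|z_0|\le\lambda$.
- If $v_1=0$, then $v_2'u^+$ does not depend on $x$. But $e_0'x^+$ does, because $P_{0r}>0$ for some $r\ne0$. This forces $v_2'(I-P)e_0=0$, and then $v_2'P=z_0v_2'$. Hence $|z_0|\le\delta$.

Letting $\lambda$ decrease to $\max\{1-1/T(D),\delta\}$ proves the bound on the zeros.

The inequalities (8) are Routh–Hurwitz type conditions, as used for a common step-size in [8]. The polynomial $\chi_h$ has odd degree, a positive leading coefficient and no zero in $(-\infty,-2]$. So $\chi_h(-2)<0$, which is (8a). Next write
$$\chi_h(s)=c_0\prod_{j=1}^{2N+1}(1+U_js),\qquad U_j=\frac1{1-z_j},\quad|z_j|<1.\tag{12}$$
Each $U_j$ has real part above $1/2$, which gives (8b). Finally, $\chi_h/c_0$ is a product of linear and quadratic factors with nonnegative coefficients and constant term one. Each factor satisfies (8c). Expanding a product of two such polynomials shows that multiplication preserves (8c). ∎

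## Appendix IV. Proof of Lemma 6

### A. Tridiagonal Chains

We first record two facts, which Appendix V also uses. Let $P$ be admissible and tridiagonal, with $p_r=P_{r,r+1}$ and $q_r=P_{r,r-1}$.

First, consider the action of $P$ on the differences $v_r-v_{r-1}$. After a diagonal rescaling, it shows that $w_1,\dots,w_N$ are the eigenvalues of the symmetric tridiagonal matrix with
$$\text{diagonal }\ 1-p_{r-1}-q_r\ \ (1\le r\le N),\qquad\text{off-diagonal }\ \sqrt{p_rq_r}\ \ (1\le r<N).\tag{13}$$

Second, let $P_{>r}$ be the principal submatrix on $\{r+1,\dots,N\}$, and let $v=(zI-P)^{-1}e_0$. Cramer's rule gives
$$v_r=q_1\cdots q_r\,\frac{\det(zI-P_{>r})}{\det(zI-P)}.$$
For $r\ge1$ we have $[G_P]_{r0}=zv_r$. So $\Psi_r$ is proportional to $z\det(zI-A_r)$ with $A_r=P_{>r}$, and in particular $\Psi_N=z$. Also $[G_P]_{00}=P_{00}v_0+p_0v_1$, so $\Psi_0$ is proportional to $\det(zI-A_0)$. Here $A_0=P_{>1}$ if $P_{00}=0$. Otherwise $A_0$ is the Schur complement obtained from $P_{>0}$ by subtracting $p_0q_1/P_{00}$ from its first diagonal entry.

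All these matrices are symmetrized by the diagonal similarity that symmetrizes $P$. Their eigenvalues are real, and they are less than $1$ because $P$ is irreducible. By Cauchy interlacing and monotonicity of eigenvalues, the $(j+1)$-th largest eigenvalue of $A_r$ is at most $w_j$. Therefore
$$\Psi_r(s)=\prod_j(1+u_{rj}s),\qquad u_{rj}>0,\qquad t_r-u_r\le\tau+1,\tag{14}$$
where $t_r=\sum_ju_{rj}$ and $u_r=\max_ju_{rj}$. In particular,
$$c_0=h\bar\alpha,\qquad c_1=1+2h\sum_r\beta_rt_r.\tag{15}$$

### B. The Rate Bound

We may assume $T(D)<\infty$. Take $h=\bar\mu$ and $T_0=\max\{T(D),B\}$. Lemma 5 gives $|U_j|\le T_0$ in (12). We claim that
$$T_0\ge\frac1{16\bar\alpha\bar\mu}.\tag{16}$$

If $N\le2$, take $s=1/(5T_0)$. Then (7) and (12) give $s\le\chi_h(s)\le c_0(1+sT_0)^5\le3c_0$, which implies (16).

If $P$ is tridiagonal and $N\ge3$, take $s=1/T_0$, so that $s(\tau+1)\le1$. By (12) and (15),
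$$s\frac{d}{ds}\ln\chi_h=\sum_j\operatorname{Re}\frac{sU_j}{1+sU_j}\ge\frac s4\sum_j\operatorname{Re}U_j=\frac{sc_1}{4c_0}\ge\frac1{4T_0\bar\alpha\bar\mu}.$$
By (7), the left side is a weighted average of the same expression for $sQ^2$ and for the $\Psi_r^2$. For $sQ^2$ it is at most $1+2s\tau\le3$. For $\Psi_r^2$ it is at most $2(1+s(\tau+1))\le4$, by (14). This proves (16).

The hypothesis now gives $T_0\ge\kappa B/9600>B$. Hence $T_0=T(D)$, and the lemma follows. ∎

## Appendix V. Proof of Lemma 7

Throughout, $h=\bar L/2$, so $\bar\alpha\bar L=2c_0$. With $\Gamma_r=[G_P(-1)]_{r0}/\pi_0$, test (8a) can be written as
$$\bar L\sum_r\beta_r\Gamma_r^2<1.\tag{17}$$

### A. Case (i): Two States

Let $\pi=(\frac12,\frac12)'$ and $P=wI+(1-w)\mathbf 1\pi'$, where $w=-\delta$ if $\delta>1/2$ and $w=0$ otherwise. The numbers $\Gamma_r$ are $-\frac12\pm\delta/\gamma$ in the first case and $-\frac12$ in the second. In both cases $|\Gamma_r|\ge1/(4\gamma)$. So (17) gives $\bar\alpha\bar L<16\gamma^2$.

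### B. Case (ii): Three States

The proviso implies $R\ge2$. Let $k=\lfloor2R\rfloor$, $\pi=(\frac1k,\frac1k,1-\frac2k)'$ and $P=\delta\Sigma+\gamma\mathbf 1\pi'$. Here $\Sigma$ exchanges states $0$ and $1$ if $\delta>1/2$, and $\Sigma=I$ otherwise. This chain is admissible, and reversibility gives
$$\sum_r\pi_r\Gamma_r^2=k\,[G_P(-1)^2]_{00}.$$

If $\delta>1/2$, the spectral projection for the eigenvalue $-\delta$ has $(0,0)$ entry $1/2$, and $G_P(-1)$ acts on its range as $\delta/\gamma$. If $\delta\le1/2$, the projection for the eigenvalue $\delta$ has $(0,0)$ entry $1-1/k\ge1/2$. There $G_P(-1)$ acts as $-\delta/(1+\delta)$, and $1+\delta\le3\gamma$. In both cases the sum is at least $R\delta^2/(18\gamma^2)$.

Since $\beta_r\ge\alpha_{\min}\pi_r\ge\bar\alpha\pi_r/K$, (17) gives $\bar\alpha\bar L<18/B$.

### C. Case (iii): A Biased Walk

*The chain.* Choose a rational $\theta\in(0,1)$ such that $\delta_0=2\sqrt\theta/(1+\theta)$ lies in $[\delta^2,\delta]$. Put
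$$p=\frac1{1+\theta},\qquad q=\frac\theta{1+\theta},\qquad\nu=p-q=\sqrt{1-\delta_0^2}\ge\sqrt\gamma.$$
Let $N$ be the largest integer with $\theta^N\ge R^{-1/2}$. The chain moves from $0$ to $1$ with probability one. From any other state it moves down with probability $q$. Otherwise it moves up, or stays put if it is at $N$.

Write $\theta=e^{-2x}$, so that $\delta_0=1/\cosh x$ and $\nu=\tanh x$. Concavity of $\tanh$ gives $x\tanh x\le2\ln\cosh x$. Hence $\nu\ln(1/\theta)\le8\ln(1/\delta)$, and
$$N+1>\frac{\ln R}{2\ln(1/\theta)}\ge\frac{\nu\ell}{16}\ge4.$$
Also $\ln R\ge\ell\gamma\ge64/\gamma$. It follows that $\nu\ge R^{-1/2}$ and $\theta^N\le R^{-1/4}\le1/2$.

*The spectrum.* The matrix (13) has off-diagonal entries $\delta_0/2$. Its diagonal vanishes except for the first entry $-q$, and $q\le\delta_0/2$. Thus $|w_j|\le\delta_0$. Deleting its first row and column and interlacing gives $w_j\ge\delta_0\cos(j\pi/N)$ for $j<N$. Comparison with an integral then yields
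$$\tau\ge\frac N\pi\int_0^\pi\frac{d\varphi}{1-\delta_0\cos\varphi}-\frac1{1-\delta_0}\ge\frac N\nu-\frac1\gamma\ge\frac\ell{16}-\frac2\gamma\ge\frac\ell{32}\ge\frac2{\gamma^2}.$$

*The polynomials.* With $v$ as in Appendix IV, let $\psi_r(z)=v_r/v_N$. Rows $1,\dots,N$ of $(zI-P)v=e_0$ read
$$q\psi_{r-1}=z\psi_r-p\psi_{r+1},\qquad\psi_{N+1}=\psi_N=1.$$
Since $\Psi_N=z$, we have $v_N=\pi_0/(sQ)$. Therefore $\Psi_r=z\psi_r$ for $r\ge1$ and $\Psi_0=\psi_1$. Row $0$ becomes
$$sQ(s)=\pi_0(z\psi_0-\psi_1).\tag{18}$$

At $z=1$ the recurrence gives $\psi_r=1$. Differentiating it there, and also evaluating it at $z=-1$, gives by induction
$$\dot\psi_r(1)-\dot\psi_{r+1}(1)=\frac{\theta^{r-N}-1}\nu,\qquad\psi_r(-1)+\psi_{r+1}(-1)=2(-\theta)^{r-N},$$
where a dot denotes $d/dz$. Summing these relations,
$$\dot\psi_r(1)=\frac1\nu\sum_{j=1}^{N-r}(\theta^{-j}-1),\qquad|\psi_r(-1)|=1+2\sum_{j=1}^{N-r}\theta^{-j}.$$
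Since $t_r=1+\dot\psi_r(1)$ for $r\ge1$ and $t_0=\dot\psi_1(1)$, we obtain
$$\max\{1,t_r\}\le|\Psi_r(-2)|/\nu\quad\text{for all }r.\tag{19}$$

Differentiating (18) at $z=1$ gives
$$\pi_0=\frac{\nu}{\nu+\theta^{-N}-1}\in[\nu\theta^N,\,2\nu\theta^N].$$
In particular $\pi_0\ge1/R$, so $P$ is admissible. Evaluating (18) at $z=-1$ gives $|Q(-2)|=\pi_0\theta^{-N}\le2\nu$.

*The tests.* By (8a) and (19),
$$h\sum_r\beta_r\max\{1,t_r\}^2\le8.$$
By (14), the coefficients of $\Psi_r^2$ are nonnegative, and its coefficient of $s^2$ is at most $2t_r^2$. The coefficient of $s^2$ in $Q^2$ is at least $\tau^2$. Thus
$$c_1\le17,\qquad c_2\le2\tau+16\le10\tau,\qquad c_3\ge\tau^2.$$
Test (8c) gives $c_0\le170/\tau$. With $B=\tau+1=B_P$, we conclude that $\bar\alpha\bar L\le510/B$.

### D. Case (iv): A Positive Semidefinite Chain

Choose a rational $\delta_0\in[\delta/2,\delta]$ and let $N=\lfloor\ell/13\rfloor\ge3$. Define a tridiagonal chain by
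$$q_r=\frac{\delta_0^2}{16}\ \ (1\le r<N),\qquad q_N=20^{-N},\qquad p_{r-1}=1-\frac{\delta_0}2-q_r\ \ (1\le r\le N).$$
Its holding probabilities are positive. The matrix (13) has diagonal $\delta_0/2$ and off-diagonal entries at most $\delta_0/4$. So $0\le w_j\le\delta$.

The ratios $\pi_{r-1}/\pi_r=q_r/p_{r-1}$ lie in $[q_r,1/2]$. Hence $\pi_N\ge1/2$ and
$$\pi_0\ge\tfrac12(\delta^2/1280)^N\ge\tfrac12\delta^{13N}\ge\frac1{2R}.$$
Thus $P$ is admissible. Also $\tau\le2N$ and $|Q(-2)|=\prod_j\frac{1+w_j}{1-w_j}\le3^N$.

Principal submatrices and Schur complements of positive semidefinite matrices are positive semidefinite. So every $A_r$ has nonnegative eigenvalues, and all $u_{rj}\ge1$ in (14). This gives $|\Psi_r(-2)|\ge u_r$. For $r<N$, the matrix $A_r$ has the diagonal entry $1-q_N$, so $u_r\ge1/q_N$. Consequently
$$t_r\le Nu_r\le Nq_N\Psi_r(-2)^2\qquad(r<N).$$

Test (8a) now gives
$$h\sum_{r<N}\beta_rt_r\le2N(9/20)^N\le1.$$
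Since $t_N=1$, (15) yields $c_1\le3+2c_0$. Test (8b) then gives $c_0\le3/(N-\frac32)\le6/N$. Take $B=3N$, which is at least $B_P$ and at least $\ell/6$. Then $\bar\alpha\bar L\le36/B$. ∎
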